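# Split Inference Is Optimal for Exact Private Inference in Quantized GELU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In information-theoretic private inference, a server evaluates its model on a user's data. The server pays in leaked bits and the user pays in revealed dimensions. The known tradeoff concerns inner products and linear answers. We determine the tradeoff for exact evaluation of an entire neural network, over all interactive and nonlinear protocols. For any finite class of feed-forward GELU networks, any prior on that class, and any independent data with a density, every protocol is dominated by a *split protocol*. In such a protocol the server publishes a set of candidate networks, and the user sends the values that cross a minimum-rank cut of their merged graph.

The consequences for deep models are severe. Consider a fully connected GELU network with $n$ inputs, a fixed number $L\ge2$ of hidden layers of width $n$, one output, no biases, and uniform weights from a fixed alphabet that does not contain zero. If the user reveals $\ell<n$ dimensions, the largest entropy that the first $L-1$ layers can retain, up to reordering of neurons, is $\log \ell+o(1)$ bits. For the whole function it is $\Theta(\ell^2)$ bits when $\ell\ge3$. A weaker disclosure theorem holds for sigmoid, tanh and SiLU networks.

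## I. Introduction

The owner of a trained model would like to sell predictions without giving the model away, and a customer would like to buy them without giving the data away. Cryptography reconciles these wishes under computational assumptions. Against unbounded adversaries something must be disclosed, and the question is how little.

Raviv, Bitar and Yaakobi [17], and Deng, Ramkumar, Bitar and Raviv [6], formalized this question for quantized models. In their *private inference* (PI) problem, a server holds a uniform weight vector $W\in A^n$ over a finite alphabet $A$. It publishes a query $Q$, receives $\ell$ linear projections of the data, and recovers the inner product of the weights with the data. Under polynomial decoding, it is shown in [6] that
$$I(W;Q)+\ell\log|A|\ \ge\ n\log|A|,\tag{1}$$
and that equality is attainable for several alphabets. Deng and Raviv [7] study approximate recovery of the same inner product.

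These works handle a neural network by retrieving all the signals of its first layer, which keeps the later layers private. If the first layer has rank $n$, however, its signals determine the data. The server only needs the *output* of the network, and one may hope that nonlinear answers or further rounds can deliver it at a lower price.

A common practical alternative is *split inference*, in which the user runs the early layers and sends an intermediate representation [11]. Its privacy has been analyzed for a given split, for instance in [14]. We are not aware of an earlier result comparing it with all other protocols for exact evaluation.

We show that for networks with the GELU activation [9], a general form of split inference is optimal. The main step is a max-flow min-cut theorem. It states that the rank of the input–output Jacobian of a GELU network without redundant neurons equals the least rank of a cut. This holds for *all* weights, which is essential here, since quantized weights are far from generic and the server chooses the candidate networks to suit itself.

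The proof draws on several earlier ideas. Abelson [1] used ranks of derivative matrices to bound communication by smooth real messages. Min-cut formulas for matrices with independent indeterminate entries belong to matroid theory [13], [15]. To show that the slopes of the neurons behave like such indeterminates, we use the differential-forms method of Ax [2] and Rosenlicht [18]. We combine it with a Maurer–Cartan identity, in the spirit of [3].

Section II sets up the problem. Section III presents the split protocol, and Section IV gives explicit protocols for deep networks. Section V proves the bounds, and Section VI lists open problems.

## II. Preliminaries

### A. Problem statement

Let $\mathcal W$ be a publicly known finite set of models, where $w\in\mathcal W$ computes a real-analytic map $f_w:\mathbb R^n\to\mathbb R^m$. The main example is a fixed architecture with weights from a finite alphabet. The server holds a random $W\in\mathcal W$ with an arbitrary distribution. The user holds $X\in\mathbb R^n$, which has a density and is independent of $W$.

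The parties exchange finitely many messages, which may contain real numbers. They may use public coins, independent private coins, and arbitrary measurable computations. At the end the server must know $f_W(X)$ exactly. As in [6], the later delivery of a prediction to the user is not counted. We use only two properties of the transcript, in which we include the public coins.

**Definition 1.** A *protocol* is a random variable $\Pi$, with values in a standard Borel space, such that

1. $W$ and $X$ are conditionally independent given $\Pi$;
2. $f_W(X)=D(W,\Pi)$ almost surely, for some measurable $D$.

The first is the usual rectangle property: a message preserves the conditional independence of the two parties' inputs and coins. The server's coins are not needed in the second, since they are independent of $X$ given $(W,\Pi)$.

A protocol has two figures of merit.

- **Server-privacy** is measured by $I(W;\Pi)$. We also consider the residual entropy $H(\psi(W)\mid\Pi)$ of an attribute $\psi$ of the model.
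- **User-privacy** is measured by dimension. A protocol *reveals at most $\ell$ dimensions* if, for almost every $\pi$, the law of $X$ given $\Pi=\pi$ is not carried by a Borel set of Hausdorff dimension less than $n-\ell$.

### B. Our contributions

We associate with each set $F$ of GELU networks an integer $\operatorname{cut}(F)$, defined by linear algebra on their weights. The main result, Theorem 4, is that the least leakage of a protocol revealing at most $\ell$ dimensions equals
$$\min\{I(W;Q):\ W\in Q\subseteq\mathcal W,\ \operatorname{cut}(Q)\le\ell\}.$$
It is attained with one public query and an answer of at most $\ell$ real numbers.

We then study fully connected GELU networks with nonzero weights and matrices of full row rank. If layer $k$ is wider than $\ell$, every protocol narrows the first $k-1$ layers down to at most $\ell$ candidates, up to reordering of neurons (Theorem 5). For random quantized networks of constant width, the resulting entropy bound is met by hiding the model among $\ell-1$ decoys (Theorem 6). Appendix A proves a similar list bound for sigmoid, tanh and SiLU, covering all but the last two hidden layers when the last one is wider than $\ell$.

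### C. Notations

Logarithms are binary. The standard normal density and distribution function are $\varphi$ and $\Phi$. Unless stated otherwise, the activation is the GELU $\sigma(z)=z\Phi(z)$, which satisfies
$$\sigma(-z)=\sigma(z)-z.\tag{2}$$

Let $\mathcal M$ be the field of quotients of complex-valued real-analytic functions on $\mathbb R^n$. Gradients are row vectors. The *rank* of an analytic map $g$ is the rank of its Jacobian over $\mathcal M$. The Jacobian has this rank on a dense open set $\mathcal R_g$ of full measure. For $F\subseteq\mathcal W$ we write $f_F=(f_w)_{w\in F}$, and $\operatorname{rk}(F)$ for the rank of $f_F$.

We use the standard counting fact behind (1); see [6], [16].

$(\ast)$ *An affine subspace of dimension $d$ contains at most $|A|^d$ vectors with all entries in $A$.*

Indeed, some $d$ coordinates determine all the others.

### D. Justification for the user-privacy parameter

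The next lemma shows that our measure agrees with that of [6] for linear answers. More generally, it charges an analytic answer exactly its rank.

**Lemma 1.** *Let $g$ be an analytic map of rank $r$. The nonempty level sets of $g$ in $\mathcal R_g$ are manifolds of dimension $n-r$. Almost surely, the law of $X$ given $g(X)$ vanishes on all Borel sets of Hausdorff dimension less than $n-r$.*

*Proof.* By the constant rank theorem, $\mathcal R_g$ is covered by countably many charts in which $g$ is an injective function of the first $r$ coordinates. This gives the first claim.

Let $J$ be the index of the first chart containing $X$. Given $J$, the chart coordinates of $X$ have a joint density. Given $J$ and $g(X)$, the last $n-r$ coordinates therefore have a density. The law of $X$ given $g(X)$ is a countable mixture of such laws. ∎

## III. The PI problem for neural networks

### A. Networks and cuts

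A *network* has inputs $x_1,\dots,x_n$, neurons $V=\{1,\dots,N\}$, and outputs $y$, related by
$$z=b+Bx+Ch,\qquad h_v=\sigma(z_v),\qquad y=b'+Ex+Gh,$$
where $C$ is strictly lower triangular. This includes convolutional layers and skip connections. The function $z_v$ of $x$ is the *pre-activation* of $v$. The *weight matrix* is
$$M=\begin{bmatrix}B&C\\E&G\end{bmatrix}.$$
Its rows are indexed by neurons and outputs, and its columns by inputs and neurons.

A network is *reduced* if no $z_v$ is constant and $z_u\ne\pm z_v$ for $u\neq v$. Every network can be reduced without changing its outputs. We scan the neurons in order, absorb constant ones into the biases, merge repeated ones, and eliminate negated ones using (2).

The following lemma is proved in Appendix B.

**Lemma 2.** *In a reduced GELU network with arbitrary real weights and biases:*

1. *the slopes $\sigma'(z_1),\dots,\sigma'(z_N)$ are algebraically independent over $\mathbb C$;*
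2. *the functions $1,x_1,\dots,x_n,h_1,\dots,h_N$ are linearly independent.*

By the second part, the scan above only needs to compare rows of weights and biases.

**Definition 2.** For $T\subseteq V$, let $M_T$ be the submatrix of $M$ whose rows are the neurons in $T$ and the outputs, and whose columns are the inputs and the neurons outside $T$. For a nonempty $F\subseteq\mathcal W$, the *merged network* of $F$ is obtained by placing the members of $F$ side by side on common inputs and reducing. In this network, let
$$\operatorname{cut}(F)=\min_{T\subseteq V}\operatorname{rank}M_T .$$

One should think of $T$ as the server's side of the network. Theorem 3 will show that $\operatorname{cut}(F)$ does not depend on the choices made in the reduction.

### B. The split protocol

Fix a randomized rule that assigns to $W$ a set $Q$ with $W\in Q\subseteq\mathcal W$.

1. The server draws and publishes $Q$. By a fixed deterministic procedure, both parties find the merged network of $Q$, a minimizing set $T$, and a factorization $M_T=PR$ in which $R$ has $\operatorname{cut}(Q)$ rows.
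2. The user evaluates the merged network at its data $x$ and sends $R\binom{x}{h|_{V\setminus T}}$.
3. The server multiplies the answer by $P$. It then evaluates the neurons of $T$ in order, and finally the outputs that belong to $W$.

**Example 1.** If the models are linear, then $\operatorname{cut}(Q)$ is the dimension of the span of the weight vectors in $Q$, and we recover the query–answer protocols of [6]. If $Q$ consists of layered networks that share their first $k$ layers, then $\operatorname{cut}(Q)$ is at most the width of layer $k$, by Theorem 3 below. This corresponds to ordinary split inference.

### C. Merit of the protocol

**Theorem 1.** *If $\operatorname{cut}(Q)\le\ell$ almost surely, then the split protocol is correct and reveals at most $\ell$ dimensions. The law of $W$ given the transcript equals its law given $Q$.*

*Proof.* Multiplying by $P$ gives the contribution of the inputs and of $V\setminus T$ to every pre-activation in $T$ and to every output. The remaining terms are biases and activations of earlier neurons of $T$. Correctness follows by induction.

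The pair $(W,Q)$ is independent of $X$. Given $Q$, the answer is an analytic function of $X$ of rank at most $\ell$. The other claims follow from this and Lemma 1. ∎

The merged network may be very large, and we make no claim of computational efficiency.

## IV. The PI problem for deep quantized networks

A *layered* network with widths $n=n_0,n_1,\dots,n_L$ is given by
$$h^0=x,\qquad z^j=\mathbf W_jh^{j-1}+b_j,\qquad h^j=\sigma(z^j)\quad(1\le j\le L),$$
with scalar output $f=\mathbf W_{L+1}h^L+b_{L+1}$. We call it *dense* if all entries of $\mathbf W_1,\dots,\mathbf W_{L+1}$ are nonzero and each of these matrices has full row rank. By the chain rule, $z^j$ and $h^j$ then have rank $n_j$. The *$k$-prefix* $\operatorname{pre}_k(w)$ consists of the weights and biases of the first $k$ layers, up to reordering of the neurons within each layer.

In the *uniform model*, all widths equal $n$, the biases are zero, and the weights are independent and uniform on $A\subset\mathbb R\setminus\{0\}$. The alphabet $A$, its size $q\ge2$, and the depth $L\ge2$ are fixed, and $n\to\infty$. This covers $\{\pm1\}$ and all the perfect sets of [6]. All $o(1)$ terms are uniform in $\ell$.

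### A. Technical lemmas

A uniform matrix in $A^{n\times n}$ is singular with probability at most $(q^{-1/2}+o(1))^n$ [4]. Hence $W$ is dense except with exponentially small probability.

Exceptional events of this kind cost only $o(1)$ bits. Suppose that outside an event of probability $\delta$, the attribute $\psi(W)$ lies in a list of size at most $s$ determined by a random variable $Y$. Conditioning on the indicator of the event gives
$$H(\psi(W)\mid Y)\le\log s+H_2(\delta)+\delta\log|\mathcal W|,\tag{3}$$
where $H_2$ is the binary entropy and $\log|\mathcal W|=O(n^2)$.

Call $\{z,-z\}$ the *class* of a pre-activation $z$. The next lemma is an identifiability statement of the kind known for tanh [8], [19].

**Lemma 3.** *Let $F$ be a finite set of dense GELU networks with the same widths.*

1. *No class is constant or occurs in two different layers. The merged network has one neuron for each class.*
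2. *If two members of $F$ share a class in layer $j\ge2$, they have the same $(j-1)$-prefix. If they compute the same function, they agree up to reordering of neurons.*

*Proof.* Let $\mathcal H_j$ be the real span of $1$, the inputs, and all activations in layers at most $j$. It contains all pre-activations in layers at most $j+1$.

Part 1 is clear for the first layer. Suppose it holds up to layer $j$, and choose a representative of each class. By Lemma 2, the activations of the representatives in layer $j$ are linearly independent modulo $\mathcal H_{j-1}$. By (2), their residues do not depend on the choice of representatives.

Within one network, the neurons of layer $j$ lie in distinct classes, since $z^j$ has rank $n_j$. Thus a pre-activation
$$z=b+\sum_uc_u\sigma(z_u)$$
in layer $j+1$ is not in $\mathcal H_{j-1}$. This proves part 1 for layer $j+1$. Moreover, $z$ determines the classes of the $z_u$ and the coefficients $c_u$. The same is true of the output when $j=L$.

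Suppose that $\varepsilon z$, with $\varepsilon=\pm1$, occurs in layer $j+1$ of a second network. After reordering, that network has pre-activations $\varepsilon_uz_u$ in layer $j$, with coefficients $\varepsilon c_u$. By (2), the sum $\sum_{u:\varepsilon_u=-1}c_uz_u$ is constant. Since $z^j$ has rank $n_j$, every $\varepsilon_u$ equals $1$.

The two networks therefore have the same pre-activations in layer $j$, and by iteration in all earlier layers. These determine the weights and biases, because $1$ and the entries of each $h^i$ are linearly independent. ∎

### B. The protocols

Consider the uniform model, with $1\le\ell<n$.

*The decoy protocol.* The server draws $\ell-1$ independent networks, inserts $W$ at a uniform position, and publishes the list. The user returns the $\ell$ outputs.

*The block protocol.* Let $a=\lfloor(\ell-1)/2\rfloor$ and $t=\ell-1-a$. The server publishes all weights except the upper-left $a\times t$ block of $\mathbf W_L$. The user returns the $\ell$ numbers
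$$h^{L-1}_i\ \ (i\le t),\qquad \sum_{i>t}(\mathbf W_L)_{ui}h^{L-1}_i\ \ (u\le a),\qquad \sum_{u>a}(\mathbf W_{L+1})_uh^L_u .$$
The server completes the first $a$ neurons of layer $L$ and adds their contribution.

*The kernel protocol.* This protocol is for $A\subset\mathbb Z$ and $\ell=n-1$. Let $a=n-1-\lceil\sqrt n\rceil$. The server publishes all weights except the first $a$ rows of $\mathbf W_L$. It also publishes two independent integer vectors orthogonal to these rows, whose largest absolute entry is as small as possible. The user returns $\sum_{u>a}(\mathbf W_{L+1})_uh^L_u$, together with the $n-2$ coordinates of the projection of $h^{L-1}$ onto the orthogonal complement of the two vectors. This projection determines the first $a$ pre-activations of layer $L$.

### C. Merit of the protocols

**Theorem 2.** *In the uniform model, each of these protocols reveals at most $\ell$ dimensions. Moreover:*

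1. *the decoy protocol has $H(\operatorname{pre}_{L-1}(W)\mid\Pi)\ge\log\ell-o(1)$;*
2. *the block protocol has $H(f_W\mid\Pi)\ge\lfloor(\ell-1)^2/4\rfloor\log q-o(1)$;*
3. *the kernel protocol has $H(f_W\mid\Pi)\ge n^2\log q-O(n^{3/2}\log n)$.*

*Here $f_W$ denotes the function computed by $W$.*

*Proof.* Each answer consists of $\ell$ analytic functions of $X$, so Lemma 1 applies. As in Theorem 1, it suffices to condition on the query, which we denote by $Q$.

1. The position of $W$ is uniform given the list. Two independent networks have the same prefix with probability at most $n!\,q^{-n^2}$. So the $\ell$ prefixes are distinct except with exponentially small probability.

2. We have $H(W\mid Q)=at\log q$ and $at=\lfloor(\ell-1)^2/4\rfloor$. Except with exponentially small probability, $W$ is dense and the rows of $\mathbf W_L$ have distinct restrictions to the last $n-t\ge n/2$ columns. For such $W$, the pair $(f_W,Q)$ determines the set of rows of $\mathbf W_L$ by Lemma 3, and $Q$ determines their order. By (3), $H(W\mid f_W,Q)=o(1)$.

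3. Siegel's lemma [10, Lemma D.4.1] states that $a$ homogeneous equations in $\nu>a$ unknowns, with integer coefficients bounded by $\beta$, have a nonzero integer solution bounded by $(\nu\beta)^{a/(\nu-a)}$. Apply it with $\nu=n$. Then delete a coordinate where that solution is nonzero and apply it with $\nu=n-1$. The two solutions are independent, so the published vectors can be described by $O(n^{3/2}\log n)$ bits. Hence
$$H(Q)\le H(W)-an\log q+O(n^{3/2}\log n).$$
Lemma 3 and (3) give $H(f_W)\ge H(W)-L\log n!-o(1)$. The claim follows from $H(f_W\mid Q)\ge H(f_W)-H(Q)$. ∎

## V. Bounds and optimality of protocols

### A. General privacy tradeoff

For a transcript $\pi$, let
$$F(\pi)=\{w:\Pr(W=w\mid\Pi=\pi)>0\}$$
be the set of models that remain possible. Almost surely $W\in F(\Pi)$.

**Lemma 4.** *For any finite class of analytic models, a protocol that reveals at most $\ell$ dimensions has $\operatorname{rk}(F(\Pi))\le\ell$ almost surely.*

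*Proof.* Let $\mu_\pi$ be the law of $X$ given $\Pi=\pi$. The finite intersection $\mathcal R=\bigcap_F\mathcal R_{f_F}$ has full Lebesgue measure, so $\mu_\pi(\mathcal R)=1$ for almost every $\pi$.

By Definition 1, for almost every $\pi$ and every $w\in F(\pi)$, we have $f_w(x)=D(w,\pi)$ for $\mu_\pi$-almost every $x$. Thus $\mu_\pi$ is carried by a single level set of $f_{F(\pi)}$ in $\mathcal R$. By Lemma 1, this set has dimension $n-\operatorname{rk}(F(\pi))$. ∎

It remains to show that a small rank always comes from a small cut. Call a neuron $v$ *exposed* if $\nabla z_v$ lies in the $\mathcal M$-span of the gradients of the outputs.

**Theorem 3.** *In a reduced GELU network with arbitrary real weights and biases, the rank of $x\mapsto y$ equals $\min_T\operatorname{rank}M_T$. The minimum is attained by the set of exposed neurons. In particular, $\operatorname{rk}(F)=\operatorname{cut}(F)$.*

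*Proof.* Let $r$ be the rank of $x\mapsto y$. For any $T$, the computation in the split protocol expresses $y$ as an analytic function of $\operatorname{rank}M_T$ analytic functions of $x$. Hence $r\le\operatorname{rank}M_T$.

Now let $T$ be the set of exposed neurons. Put $t_v=\sigma'(z_v)$ and $\Delta=\operatorname{diag}(t_v)$. By Lemma 2, the subfield $K=\mathbb R(t_1,\dots,t_N)$ of $\mathcal M$ is a field of rational functions in $N$ variables. It therefore has derivations $\partial/\partial t_u$.

The gradient $\zeta_v=\nabla z_v$ is row $v$ of $(I-C\Delta)^{-1}B$. These gradients and those of the outputs lie in $K^n$. Let $U$ be the $K$-span of the output gradients. Linear dependence is unaffected by field extension, so $\dim U=r$ and $T=\{v:\zeta_v\in U\}$.

Write the values crossing the cut as
$$M_T\binom{x}{h|_{V\setminus T}}=E'x+G'h,$$
where the columns of $G'$ indexed by $T$ are zero. Their Jacobian is
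$$J=E'+G'\Delta(I-C\Delta)^{-1}B .$$
Each row of $J$ is obtained from an output gradient, or from some $\zeta_v$ with $v\in T$, by subtracting multiples of the $\zeta_u$ of earlier neurons $u\in T$. These row operations are unitriangular. Hence the row space of $J$ is $U$.

We claim that every row vector $\lambda$ over $K$ with $\lambda J=0$ satisfies $\lambda M_T=0$. Put $\beta=\lambda G'(I-\Delta C)^{-1}$, so that
$$\beta_u=(\lambda G')_u+\sum_{v>u}\beta_vt_vC_{vu}.\tag{4}$$
With $\mathbf e_u$ the $u$-th unit column vector, direct differentiation gives
$$\frac{\partial J}{\partial t_u}=G'(I-\Delta C)^{-1}\mathbf e_u\mathbf e_u^{\intercal}(I-C\Delta)^{-1}B,$$
and hence $\lambda\,\partial J/\partial t_u=\beta_u\zeta_u$.

If $u\notin T$, there is a column vector $\xi\in K^n$ with $J\xi=0$ and $\zeta_u\xi\ne0$. Differentiate $J\xi=0$ with respect to $t_u$, and multiply on the left by $\lambda$. This gives $\beta_u\zeta_u\xi=0$, so $\beta_u=0$.

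If $u\in T$, then $(\lambda G')_u=0$. Downward induction in (4) now shows that $\beta=0$. Therefore $\lambda G'=0$, and then $\lambda E'=\lambda J=0$. This proves the claim, which implies $\operatorname{rank}M_T\le\operatorname{rank}J=r$. ∎

**Remark 1.** Analyticity of the activation is not enough. With the activation $e^z$, the outputs
$$y_1=e^{x_1}+e^{x_2},\qquad y_2=e^{x_1+x_3}+e^{x_2+x_3},\qquad y_3=e^{x_3}$$
have rank two, because $y_2=y_1y_3$. Yet every cut has rank at least three, because the neurons $x_1$, $x_2+x_3$ and $x_3$ have independent incoming weights and feed different outputs.

### B. Optimality of the split protocol

**Theorem 4.** *Let $\mathcal W$ be a finite set of GELU networks, let $W$ have any distribution on $\mathcal W$, and let $X$ have a density and be independent of $W$. For every protocol $\Pi$ revealing at most $\ell$ dimensions, there is a split protocol $\Pi'$ whose answer has at most $\ell$ entries, such that*
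$$H(\psi(W)\mid\Pi')\ge H(\psi(W)\mid\Pi)\quad\text{for every function }\psi .$$
*The least value of $I(W;\Pi)$ over protocols revealing at most $\ell$ dimensions is*
$$\min\{I(W;Q):\ W\in Q\subseteq\mathcal W\text{ and }\operatorname{cut}(Q)\le\ell\text{ almost surely}\}.\tag{5}$$
*If no such $Q$ exists, neither does such a protocol.*

*Proof.* Let $Q=F(\Pi)$. By Lemma 4 and Theorem 3, $\operatorname{cut}(Q)\le\ell$ almost surely. Run the split protocol, drawing the query from the conditional law of $Q$ given $W$, independently of the user's data. Since $Q$ is a function of $\Pi$, Theorem 1 gives
$$H(\psi(W)\mid\Pi')=H(\psi(W)\mid Q)\ge H(\psi(W)\mid\Pi).$$
Conversely, Theorem 1 realizes every $Q$ in (5). The minimum exists by compactness. ∎

Expression (5) is a hypergraph entropy in the sense of Körner and Marton [12]. It does not depend on the data distribution. For a uniform linear model, Theorem 4 and $(\ast)$ give (1) without assuming linear answers, polynomial decoding, or a single round.

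### C. Optimality of the protocols for deep networks

**Theorem 5.** *Let $F$ be a finite set of dense GELU networks with widths $n_0,\dots,n_L$, and let $2\le k\le L$. If $\operatorname{rk}(F)\le\ell<n_k$, then the members of $F$ have at most $\ell$ distinct $(k-1)$-prefixes.*

*Consequently, on a finite class of such networks, with any prior, a protocol revealing at most $\ell<n_k$ dimensions almost surely leaves at most $\ell$ candidates for $\operatorname{pre}_{k-1}(W)$.*

*Proof.* Let $T$ be the set of exposed neurons in the merged network, so that $\operatorname{rank}M_T\le\ell$. Fix $w\in F$. Its layer $k$ has rank $n_k>\ell$, so some neuron of that layer is unexposed. Let $j\ge k$ be the last layer of $w$ with an unexposed neuron. Choose a neuron in layer $j+1$ of $w$, or the output if $j=L$. It indexes a row of $M_T$.

Up to sign, the corresponding row of $M$ lists the coefficients of the chosen pre-activation or output in the basis of Lemma 2. This expansion can be computed within $w$, by applying (2) repeatedly. It therefore involves only the constant, the inputs, and classes of neurons of $w$. Its coefficient at every class in layer $j$ of $w$ is nonzero.

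Restrict the row of $M_T$ to the columns in layers $k,\dots,L$. The result $r_w$ is nonzero and is supported on classes of neurons of $w$. By Lemma 3, networks with different $(k-1)$-prefixes share no class in these layers, so their vectors $r_w$ have disjoint supports. The number of prefixes is thus at most $\operatorname{rank}M_T$. The second statement follows from Lemma 4. ∎

In the other direction, if $n_{k+1}\le\ell$, then ordinary split inference publishes only the first $k+1$ layers. Theorem 5 shows that when also $n_k>\ell$, all but the last two of these layers are essentially disclosed by every protocol.

**Theorem 6.** *In the uniform model, let $1\le\ell<n$, and take maxima over all protocols revealing at most $\ell$ dimensions. Then*
$$\max_\Pi H(\operatorname{pre}_{L-1}(W)\mid\Pi)=\log\ell+o(1),$$
*and*
$$\left\lfloor\frac{(\ell-1)^2}{4}\right\rfloor\log q-o(1)\ \le\ \max_\Pi H(f_W\mid\Pi)\ \le\ (\ell^2+6\ell)\log q+o(1).$$
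*If $A\subset\mathbb Z$ and $\ell=n-1$, the second maximum is $(1+o(1))\,n^2\log q$.*

*Proof.* The lower bounds are Theorem 2. Let $F$ be the set of dense networks in $F(\Pi)$. Then $\operatorname{rk}(F)\le\ell$, and $W\in F$ except with exponentially small probability. Theorem 5 with $k=L$, together with (3), gives the first upper bound. For the second, it suffices to show that $F$ computes at most $q^{\ell^2+6\ell}$ functions.

Fix one of the at most $\ell$ prefixes and an ordering of its neurons. The map $x\mapsto h^{L-1}$ is a local diffeomorphism on a dense open set. So the members of $F$ with this prefix may be regarded as one-hidden-layer networks
$$\sum_uc_u\sigma(\mathbf a_uh)$$
in the input $h=h^{L-1}$, with joint rank at most $\ell$. Apply Theorem 3 to their merged network, and let $T$ be its set of exposed neurons. We describe a member in three steps.

*The exposed neurons.* Up to sign, their weight vectors $\mathbf a_u$ occur as rows of $M_T$. They thus lie in a fixed subspace of dimension at most $\ell$, which contains at most $q^\ell$ vectors of $A^n$. A dense network has at most $\ell$ such neurons. Including the output weights $c_u$, there are at most $(q^{\ell+1}+1)^\ell$ choices.

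*The classes and output weights of the unexposed neurons.* These are recorded in the neuron columns of the member's output row in $M_T$. The entries there lie in $A\cup\{0\}$, so by $(\ast)$ there are at most $(q+1)^\ell$ choices.

*The signs of the unexposed neurons.* Write $\mathbf a_u=\varepsilon_u\hat{\mathbf a}_u$, where $\hat{\mathbf a}_u$ represents the class. By (2), the input columns of the output row contain
$$-\sum_u\frac{1-\varepsilon_u}{2}\,c_u\hat{\mathbf a}_u .$$
The vectors $c_u\hat{\mathbf a}_u$ are linearly independent. Given the first two steps, the output row is therefore an injective affine function of the remaining signs, viewed as real variables. The row lies in a fixed space of dimension at most $\ell$, so by $(\ast)$ there are at most $2^\ell$ choices.

The total is at most $\ell\,(q^{\ell+1}+1)^\ell(2q+2)^\ell\le q^{\ell^2+6\ell}$. ∎

The prior entropy of the prefix is $(L-1)n^2\log q-O(n\log n)$. At $\ell=n$ all of it stays hidden, since the user can send $x$. At $\ell=n-1$, at most $\log n+o(1)$ bits of it remain. Thus the gradual tradeoff (1) has no counterpart for the early layers of these networks.

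**Remark 2.** For ReLU networks, interaction defeats these bounds. There is a finite partition of $\mathbb R^n$ on whose cells all networks of the uniform model are linear. The user names its cell, which costs no dimension. The server publishes the linear form computed by $W$ on that cell, and the user evaluates it. For $\pm1$ weights, this reveals one dimension and leaks at most $n\log(2n^L+1)$ bits.

## VI. Conclusion and future work

We have determined the privacy tradeoff for exact inference in finite classes of GELU networks. Nothing is gained by going beyond one public query followed by the values that cross a cut. For dense networks, this forces the server to essentially disclose every layer before the last one that is wider than the user's budget.

Several questions remain open. We do not know whether Theorem 3 holds for sigmoid, tanh or SiLU. Theorem 6 leaves a constant factor in the entropy of the whole function for most values of $\ell$. Our networks do not include attention or normalization layers. Finally, our converse relies on exact real-valued outputs, and it does not address approximate outputs or class labels.

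## Appendix A. The PI problem for sigmoid, tanh and SiLU

Let $s(z)=1/(1+e^{-z})$. In this appendix the activation $\sigma$ is $s(z)$, $\tanh z$, or the SiLU $zs(z)$. Let $\Lambda_j(w)$ be the set of classes $\{z,-z\}$ of the pre-activations in layer $j$ of $w$.

We use Ax's theorem [2]: if analytic functions $g_1,\dots,g_r$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})\ \ge\ r+\operatorname{rank}(g_1,\dots,g_r).$$
Separating neurons by their poles is an idea used in [8], [19].

**Theorem 7.** *Let $F$ be a finite set of dense networks with one of these activations and with widths $n_0,\dots,n_L$, where $L\ge3$. If $\operatorname{rk}(F)\le\ell<n_L$, then $(\Lambda_1,\dots,\Lambda_{L-2})$ takes at most $\ell$ values on $F$. By Lemma 4, on a finite class of such networks, this applies to $F(\Pi)$ for every protocol revealing at most $\ell<n_L$ dimensions.*

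*Proof.* Since $\tanh z=2s(2z)-1$, a dense tanh network is a dense sigmoid network with doubled pre-activations. So assume that $\sigma$ is the sigmoid or the SiLU.

Let $\Gamma_j$ be the additive group generated by $\mathbb R$ and all pre-activations in layers at most $j$. Let $K_j=\mathbb C(x,e^{g}:g\in\Gamma_j)$. By induction, $K_j$ is closed under partial derivatives and contains the pre-activations in layers at most $j+1$.

Apply Ax's theorem to a basis $g_1,\dots,g_r$ of $(\Gamma_L+\sum_i\mathbb Zx_i)/\mathbb R$. These functions have rank $n$ and lie in $\mathbb C(x,e^{g_1},\dots,e^{g_r})$. Hence the inputs and the $e^{g_i}$ are algebraically independent. Monomials with linearly independent exponent vectors are algebraically independent, so we obtain the following.

$(\dagger)$ *Elements of $\Gamma_j$ that are $\mathbb Q$-linearly independent modulo $\mathbb Q\Gamma_{j-1}$ have exponentials that are algebraically independent over $K_{j-1}$.*

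*Claim.* The constant $1$ and the functions $s(z)$, with one $z$ from each class in layer $j$, are linearly independent over $K_{j-1}$.

We use induction on $j$. No pre-activation in layer $j$ lies in $\mathbb Q\Gamma_{j-1}$. For $j=1$ this holds because it is nonconstant. For $j\ge2$, the claim for $j-1$ and the identity $s(-z)=1-s(z)$ show that it is not even in $K_{j-2}$.

Let $Y=(Y_1,\dots,Y_d)$ be the exponentials of a basis of the free abelian group $\Gamma_j/(\Gamma_j\cap\mathbb Q\Gamma_{j-1})$. Then $e^{-z}=c_zY^{a_z}$, where $a_z\in\mathbb Z^d\setminus\{0\}$ and $c_z$ is a positive analytic function that is algebraic over $K_{j-1}$. By $(\dagger)$, a nontrivial relation
$$\lambda_0+\sum_z\frac{\lambda_z}{1+c_zY^{a_z}}=0$$
over $K_{j-1}$ remains valid when the $Y_i$ are indeterminates.

Evaluate the $\lambda$'s and $c$'s at a real point where the $\lambda$'s are defined, the nonzero ones do not vanish, and distinct functions among the $c_z^{\pm1}$ take distinct values. Substitute $Y_i=y^{m_i}$, where the integer vector $m$ makes $a\mapsto a\cdot m$ injective on $\{0\}\cup\{\pm a_z\}$. Replace $z$ by $-z$ whenever $a_z\cdot m<0$.

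We get a nontrivial relation among $1$ and functions $1/(1+cy^k)$, with distinct pairs $(c,k)$ satisfying $c>0$ and $k\ge1$. A term with the largest $k$ has a pole at $c^{-1/k}e^{i\pi/k}$. No other term has a pole there, since a smaller $k$ gives different arguments and a different $c$ with the same $k$ gives a different modulus. This contradiction proves the claim.

By the claim, any class in $\Lambda_j(w)$ determines $\Lambda_{j-1}(w)$, and hence all earlier sets. Suppose that $w_1,\dots,w_{\ell+1}\in F$ have distinct values of $(\Lambda_1,\dots,\Lambda_{L-2})$. Then they share no class in layer $L-1$.

By the claim and the full row rank of their matrices $\mathbf W_L$, their last-layer pre-activations $z_{i,u}$ are linearly independent modulo $K_{L-2}$, which contains $\mathbb Q\Gamma_{L-1}$. By $(\dagger)$, the functions $e^{z_{i,u}}$ are algebraically independent over $K_{L-1}$. So are the slopes $t_{i,u}=\sigma'(z_{i,u})$, since each is a nonconstant rational function of $e^{z_{i,u}}$ over that field.

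Finally,
$$\nabla f_{w_i}=\sum_uc_{i,u}t_{i,u}\nabla z_{i,u},\qquad c_{i,u}\ne0 .$$
For each $i$, the vectors $\nabla z_{i,u}\in K_{L-1}^n$ span a space of dimension $n_L\ge\ell+1$. We can therefore choose one of them for each $i$ so that the chosen vectors are independent. Specializing the corresponding slopes to $1$ and the others to $0$ shows that the $\nabla f_{w_i}$ are independent. This contradicts $\operatorname{rk}(F)\le\ell$. ∎

## Appendix B. Omitted proofs

*Proof of Lemma 2.* Put $e_v=\varphi(z_v)$ and $p_v=\Phi(z_v)$. Then
$$h_v=z_vp_v,\qquad \sigma'(z_v)=p_v+z_ve_v,\qquad 0\ne z_v\in\mathbb C[x,p_1,\dots,p_{v-1}].$$
We show that $p_1,\dots,p_N$ are algebraically independent over $\mathbb C(x,e_1,\dots,e_N)$. Both parts follow from this. Indeed, $h_v$ and $\sigma'(z_v)$ are then transcendental over a field that contains the inputs and all earlier activations and slopes.

The field $\mathbb K=\mathbb C(x,e_1,p_1,\dots,e_N,p_N)$ is closed under the derivations $\partial_k=\partial/\partial x_k$, whose common constants are $\mathbb C$. Let $\Omega$ be its space of Kähler differentials over $\mathbb C$, and let $d$ denote the *formal* differential. Elements of $\mathbb K$ are algebraically independent over a subfield containing $\mathbb C$ exactly when their differentials are linearly independent modulo the differentials of that subfield [5, Ch. 16].

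We need the following fact of Ax and Rosenlicht [18, Prop. 4].

$(\ddagger)$ *If $\sum_ic_i\,du_i/u_i+dg=0$, with $c_i\in\mathbb C$, $u_i\in\mathbb K^\times$ and $g\in\mathbb K$, then $g\in\mathbb C$.*

It is stated there for $\mathbb Q$-linearly independent $c_i$. The general case follows by choosing a $\mathbb Z$-basis of the group they generate.

*Step 1: invariant forms.* Define
$$\alpha_v=\frac{de_v}{e_v}+z_v\,dz_v,\qquad \gamma_v=dp_v-e_v\,dz_v-p_v\alpha_v .$$
Direct computation gives
$$d\alpha_v=0,\qquad d\gamma_v=\alpha_v\wedge\gamma_v.\tag{6}$$

Each $\partial=\partial_k$ acts on $\Omega$ by the Lie derivative $\mathcal L(a\,db)=(\partial a)\,db+a\,d(\partial b)$. Using $\partial e_v=-z_ve_v\partial z_v$ and $\partial p_v=e_v\partial z_v$, we find
$$\mathcal L\alpha_v=d\!\left(\frac{\partial e_v}{e_v}+z_v\partial z_v\right)=0,\qquad
\mathcal L\gamma_v=(\partial z_v)\,(de_v+z_ve_v\,dz_v-e_v\alpha_v)=0 .$$

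Consider any finite family of forms killed by all these Lie derivatives. Its space of $\mathbb K$-linear relations is closed under every $\partial_k$, applied entrywise. Differentiating a vector of the reduced echelon basis gives a relation that vanishes at every pivot, and is therefore zero. So *the relations are spanned by relations with constant coefficients*.

*Step 2: the $\gamma_v$ are linearly independent modulo $\mathcal A=\operatorname{span}_{\mathbb K}\{\alpha_v\}$.* Suppose not, and let $I$ index a minimal dependent family. Relabel so that $1\in I$. By Step 1,
$$\sum_{i\in I}c_i\gamma_i=\alpha,\tag{7}$$
where the $c_i$ are nonzero constants and $\alpha$ is a constant combination of the $\alpha_v$. Apply $d$ to (7), use (6), and subtract the wedge product of $\alpha_1$ with (7). This gives
$$\sum_{i\in I\setminus\{1\}}c_i(\alpha_i-\alpha_1)\wedge\gamma_i+\alpha_1\wedge\alpha=0 .$$
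The $\gamma_i$ in this sum are independent modulo $\mathcal A$. Hence $\alpha_i=\alpha_1$ for all $i\in I$, and $\alpha_1\wedge\alpha=0$.

Write $z=z_1$. Since $z$ is nonconstant, $(\ddagger)$ gives $\alpha_1\ne0$. Thus $\alpha=c\alpha_1$, and $c$ is constant by Step 1. Applying $(\ddagger)$ to $\alpha_i-\alpha_1=0$ gives $z_i^2=z^2+\kappa_i$ with $\kappa_i$ constant, so that $e_i=\exp(-\kappa_i/2)\,e_1$. Because the network is reduced, $\kappa_i\ne0$ for $i\ne1$.

Let $R=(c+\sum_{i\in I}c_ip_i)/e_1$. Since $dz_i=(z/z_i)\,dz$, equation (7) becomes
$$dR=\Big(zR+c_1+\sum_{i\in I\setminus\{1\}}c_i\exp(-\kappa_i/2)\,\frac z{z_i}\Big)\,dz .\tag{8}$$
In particular, $R$ is algebraic over $\mathbb C(z)$. So $R$ and the $z_i$ generate a finite extension of $\mathbb C(z)$, in which the coefficient of $dz$ in (8) is the derivative of $R$ with respect to $z$.

Take the normalized trace down to $\mathbb C(z)$, which commutes with differentiation. For $i\ne1$, the trace of $1/z_i$ vanishes, because $z^2+\kappa_i$ is not a square in $\mathbb C(z)$. We obtain a rational function $\rho$ with
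$$\rho'-z\rho=c_1\ne0 .$$
A pole of $\rho$ would give a pole of the left side. If $\rho$ is a nonzero polynomial, the left side has positive degree, and if $\rho=0$ it vanishes. This contradiction completes Step 2.

*Step 3: counting dimensions.* Each $\partial_k$ defines a linear functional on $\Omega$. It vanishes on all $\alpha_v$ and $\gamma_v$, and it sends $dx_i$ to $1$ if $i=k$ and to $0$ otherwise. Together with Step 2, this gives
$$\dim\Omega\ge n+\dim\mathcal A+N .$$

Let $\mathcal E$ be the span of the $dx_i$ and the $de_v/e_v$. By $(\ddagger)$, every constant relation among the $\alpha_v$ is also a relation among the $de_v/e_v$. Step 1 then gives $\dim\mathcal E\le n+\dim\mathcal A$.

Hence $\Omega/\mathcal E$ has dimension at least $N$. It is spanned by $dp_1,\dots,dp_N$, so these forms are independent modulo $\mathcal E$. This is the required algebraic independence. ∎
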